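\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LG}{\mathcal{L}_{\mathcal{G}}}
\newcommand{\LV}{\mathcal{L}_{\mathcal{V}}}
\newcommand{\LVk}{\mathcal{L}_{\mathcal{V}_k}}

\title{Soft Random Sampling: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft random sampling (SRS) trains a model on a fresh random subset of the data in every epoch. Cui et al.\ stated convergence bounds for SRS on non-convex and Polyak-\L{}ojasiewicz (PL) objectives for all step sizes below $1/L$. In this paper, we give a one-page convergence proof for that whole range. It follows one scalar, the expected inner product of the full gradient and the subset gradient, and needs no bound on the drift of the iterates. The printed theorem is false without qualification, as we show by counterexamples, so we prove a corrected form. The original constants are recovered under the variance estimate that the original proof uses, with $L\ge1/4$ in the PL case. Neither condition can be omitted in general. For ordinary sample gradients and subsets of size at least two, the variance estimate can be dispensed with at the cost of a factor of at most $9$.
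\end{abstract}

\section{Introduction}
\label{sec:intro}

The cost of training a deep network grows with the amount of data it visits, and a common way to lower it is to train on subsets. SRS \cite{Cui} is among the cheapest such schemes. Each epoch draws $m$ of the $n$ training samples at random and runs stochastic gradient descent (SGD) on them.

The main theorem of Cui et al.\ \cite[Theorem 1]{Cui} bounds the optimization error of SRS. Its proof is the classical SGD argument, supported by two assertions. Step (a) asserts that the subset gradient is unbiased for the full gradient given the past iterates. Step (b) asserts that its mean squared error is at most $m/n$ times the noise variance. Neither follows from the assumptions in general. Step (a) is the serious obstacle, because after one update the iterate carries information about the subset in use.

In this paper we give a short proof that does without step (a). The expected inner product of the two gradients is known exactly at the start of an epoch. Smoothness bounds its decrease in terms of the inner products themselves, so a summation produces one linear inequality for their total. We deduce that an epoch obeys the descent inequality of a single SGD step, and both convergence bounds follow at once. We also identify parts of the printed statement that are false and therefore have to be changed.

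\section{Related Work}
\label{sec:related}

Unbiased SGD is analyzed for non-convex objectives in \cite{Ghadimi} and for PL objectives in \cite{Karimi}. The first and last steps of our proof adapt those arguments. Biased gradients are treated in \cite{Ajalloeian}, and our expansion of the inner product into squares is standard in that setting. A general bias, however, leaves an error that does not vanish with the step size. Repeated random subsets are also studied in \cite{Okanovic}, where unbiasedness for the full gradient is assumed. Reuse of a batch is analyzed for convex losses by stability in \cite{Agarwal}.

The closest rigorous arguments we know concern federated averaging with client sampling \cite{Karimireddy,Yang,Wang}. SRS is the special case with one client for each subset and one participant per round. From this literature we take the idea of using independence only at the start of a round. These proofs go on to bound the distance of the local iterates from the starting point, which restricts the step size to $\mathcal{O}(1/(mL))$. For instance, \cite{Wang}, which allows more general noise, builds its descent inequality in seven lemmas and requires a step size of at most $1/(8mL)$. We replace the drift analysis by one summation, Step 2 of Appendix \ref{app:proof}, and reach step size $1/L$. We have not seen that step elsewhere.

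\section{Soft Random Sampling}
\label{sec:srs}

Let $f_i:\mathbb{R}^d\to\mathbb{R}$ be the loss on sample $i\in\mathcal{G}=\{1,\dots,n\}$. For $\V\subseteq\mathcal{G}$ put
\begin{align}
\LV(w)=\frac{1}{|\V|}\sum_{i\in\V}f_i(w).
\end{align}
Training starts at a fixed point $w_1$. Epoch $k=1,\dots,K$ draws a uniformly random subset $\V_k$ of size $m$, independently of the past, and makes $m$ updates:
\begin{align}
w_k^1=w_k,\qquad w_k^{l+1}=w_k^l-\alpha g_k^l\quad(1\le l\le m),\qquad w_{k+1}=w_k^{m+1}.
\end{align}
Here $g_k^l$ is a gradient estimate computed from $\V_k$ at $w_k^l$ with fresh randomness. We speak of \emph{sample gradients} when $g_k^l=\nabla f_i(w_k^l)$ with $i$ uniform in $\V_k$.

Let $w^*$ minimize $\LG$, and write
\begin{align}
\delta_k=\E[\LG(w_k)-\LG(w^*)],\qquad
\rho^2=\max_{k\le K,\ l\le m}\E\|g_k^l-\nabla\LG(w_k^l)\|^2 .
\end{align}
The PL inequality with constant $\mu>0$ is $\|\nabla\LG(w)\|^2\ge2\mu(\LG(w)-\LG(w^*))$ for all $w$.

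\section{Convergence}
\label{sec:conv}

The assumptions are those of \cite{Cui}: (A1) each $\nabla f_i$ is $L$-Lipschitz; and (A2) for every $w$ and every subset $\V$ of size $m$, the estimate computed from $\V$ at $w$ has mean $\nabla\LV(w)$ and mean squared deviation at most $\sigma^2$. They make all iterates square integrable, so $\rho$ is finite.

With $\kappa=L/\mu$, the bounds printed in \cite{Cui} for $\alpha<1/L$ are
\begin{align}
\frac1K\sum_{k=1}^K\E\|\nabla\LG(w_k)\|^2&\le\frac{2m\delta_1}{\alpha K}+\alpha mL\Big(1+\frac mn\Big)\sigma^2, \label{eq:old1}\\
\delta_{K+1}&\le(1-\mu\alpha)^K\delta_1+2\alpha\kappa mL\Big(1+\frac mn\Big)\sigma^2\quad\text{under PL}. \label{eq:old2}
\end{align}
We have read the optimal value there as that of $\LG$, and the iterate in the second bound as the output of epoch $K$.

\begin{theorem}\label{th:main}
Under A1 and A2, for all $1\le m\le n$ and $0<\alpha\le1/L$,
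\begin{align}
\frac1K\sum_{k=1}^K\E\|\nabla\LG(w_k)\|^2\le\frac{2\delta_1}{\alpha K}+\alpha mL\rho^2. \label{eq:new1}
\end{align}
If the PL inequality holds as well, then
\begin{align}
\delta_{K+1}\le(1-\mu\alpha)^K\delta_1+\tfrac12\alpha\kappa m\rho^2. \label{eq:new2}
\end{align}
\end{theorem}

To pass from $\rho$ to $\sigma$, note that \cite{Cui} writes A2 with the quantifier $\forall i\in\V_k$, while its proof averages over $i$. Theorem \ref{th:main} covers both readings. We say that A2 holds \emph{index by index} if the estimate is a random vector $\widehat\nabla f_i(w)$ whose law depends only on $i$ and $w$, and A2 holds for each fixed $i\in\V$.

\begin{corollary}\label{cor:main}
Assume A1, A2 and $0<\alpha\le1/L$. Then Eq.~\ref{eq:old1} holds, and so does Eq.~\ref{eq:old2} when $L\ge1/4$, in each of the following cases:
\begin{enumerate}
\item[(i)] $m\ge2$ and A2 holds index by index;
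\item[(ii)] $\E\|\nabla\LVk(w_k^l)-\nabla\LG(w_k^l)\|^2\le\frac mn\sigma^2$ for all $k,l$, as used in step (b) of \cite{Cui};
\item[(iii)] $m\ge2$ and sample gradients are used, provided that $1+m/n$ is replaced by $9$.
\end{enumerate}
\end{corollary}

\emph{Remark.} The first term of Eq.~\ref{eq:new1} is smaller than that of Eq.~\ref{eq:old1} by a factor of $m$, and Eq.~\ref{eq:new2} holds for every $L$. In all three cases $\rho\le3\sigma$. Hence $\alpha=1/(L\sqrt K)$ gives the rate $\mathcal{O}(1/\sqrt K)$, and under PL the choice $\alpha=(\log K)/(\mu K)$ gives $\mathcal{O}((\log K)/K)$ for large $K$. The proofs are in Appendices \ref{app:proof} and \ref{app:cor}.

\section{Discussion}
\label{sec:dis}

Corollary \ref{cor:main} has conditions that the printed theorem lacks, and Appendix \ref{app:ex} shows why. For $m=1$, both printed bounds can fail under either reading of A2. Under the averaged reading they can fail for every $m<n$, and Eq.~\ref{eq:old1} can fail even for sample gradients with $m=2$. Moreover, Eq.~\ref{eq:old2} contains an extra factor $L$, and in case (ii) it can fail for every $L<1/4$. The noise coefficients $1$ and $\frac12$ in Theorem \ref{th:main} cannot be replaced by smaller absolute constants. We do not determine the best constant in case (iii), nor whether $1+m/n$ suffices there for larger $m$.

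If step (a) of \cite{Cui} is granted, Step 2 of our proof can be deleted. In that event $p_l=|G_l|^2$ for every $l$, so the right side of Eq.~\ref{eq:step} is at least $|G_l|^2-\alpha L\rho^2$. Applying Step 3 to single updates then gives the classical proof, with PL noise term $\frac12\alpha\kappa\rho^2$. This happens in case (i), where Eq.~\ref{eq:old2} therefore holds as soon as $4mL\ge1$. The last line of the proof in \cite{Cui} tacitly uses $2mL\ge1$. Thus Step 2 is the whole cost of handling the dependence between the subset and the iterates.

\section{Conclusion}
\label{sec:sum}

An epoch of SRS satisfies the descent inequality of one SGD step, with an effective step size between $\alpha$ and $1/L$. This follows by tracking one inner product through the epoch. It gives the non-convex and PL bounds of \cite{Cui}, in corrected form, over the full range of step sizes.

\clearpage
\appendix
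\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}
\label{app:proof}

For random vectors write $(X,Y)=\E\langle X,Y\rangle$ and $|X|^2=(X,X)$. Put $a=\alpha L\le1$, fix an epoch $k$, and set
\[
g_l=g_k^l,\quad G_l=\nabla\LG(w_k^l),\quad h_l=\nabla\LVk(w_k^l),\quad p_l=(G_l,h_l),\quad Q=2\sum_{l=1}^mp_l-p_1 .
\]
Since $\V_k$ is uniform and independent of $w_k$, we have $p_1=|G_1|^2$. By A2, $h_l$ is the conditional mean of $g_l$ given $\V_k$ and the past, so $p_l=(G_l,g_l)$ and $|h_l|\le|g_l|$. Expanding $|g_l-G_l|^2\le\rho^2$ and $|g_l+G_l|^2\ge0$ gives
\begin{align}
|g_l|^2+|G_l|^2\le2p_l+\rho^2,\qquad 0\le2p_l+\tfrac12\rho^2. \label{eq:polar}
\end{align}

\emph{Step 1: descent.} By $L$-smoothness of $\LG$ and Eq.~\ref{eq:polar},
\begin{align}
\tfrac2\alpha\,\E[\LG(w_k^l)-\LG(w_k^{l+1})]\ge2p_l-a|g_l|^2\ge2(1-a)p_l+a|G_l|^2-a\rho^2. \label{eq:step}
\end{align}
Sum over $l$ and discard $a|G_l|^2$ for $l\ge2$:
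\begin{align}
\tfrac2\alpha(\delta_k-\delta_{k+1})\ge(1-a)Q+(p_1-am\rho^2). \label{eq:descent}
\end{align}

\emph{Step 2: a lower bound on $Q$.} By A1, both $|G_j-G_{j+1}|$ and $|h_j-h_{j+1}|$ are at most $a|g_j|$. Cauchy--Schwarz and $xy\le x^2/4+y^2$ give, for $j<m$,
\[
p_j-p_{j+1}=(G_j-G_{j+1},h_j)+(G_{j+1},h_j-h_{j+1})\le\tfrac54a\big(|g_j|^2+|G_{j+1}|^2\big).
\]
Sum over $j<l$, noting that $|G_1|^2=p_1$ does not occur on the right. By the two parts of Eq.~\ref{eq:polar},
\[
p_1-p_l\le\tfrac54a\Big(\sum_{j=1}^l(2p_j+\rho^2)-p_1\Big)\le\tfrac54a\Big(Q+\frac{m+l}{2}\rho^2\Big).
\]
Sum over $l=2,\dots,m$ and multiply by two:
\[
(2m-1)p_1-Q\le\tfrac52a(m-1)Q+\tfrac58(m-1)(3m+2)\,a\rho^2 .
\]
Here $\frac58(m-1)(3m+2)\le m(2m-1)$, the difference being $(m^2-3m+10)/8$. Therefore
\begin{align}
Q\ge\lambda(p_1-am\rho^2),\qquad\text{where }\ \lambda=\frac{2m-1}{1+\frac52a(m-1)}\in(0,1/a]. \label{eq:Q}
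\end{align}

\emph{Step 3: summing over epochs.} Let $\eta=\alpha(1+(1-a)\lambda)$, so that $\alpha\le\eta\le1/L$. Eqs.~\ref{eq:descent} and \ref{eq:Q} give
\begin{align}
\delta_{k+1}\le\delta_k-\frac\eta2\Big(\E\|\nabla\LG(w_k)\|^2-\alpha mL\rho^2\Big). \label{eq:epoch}
\end{align}
Summing over $k$, with $\delta_{K+1}\ge0$ and $\eta\ge\alpha$, proves Eq.~\ref{eq:new1}.

For Eq.~\ref{eq:new2} we may assume that $\LG$ is not constant. Then $\mu\le L$, because a gradient step of size $1/L$ shows that $\|\nabla\LG(w)\|^2\le2L(\LG(w)-\LG(w^*))$. Under PL, Eq.~\ref{eq:epoch} yields
\[
\delta_{k+1}\le(1-\mu\eta)\delta_k+\mu\eta\cdot\tfrac12\alpha\kappa m\rho^2 .
\]
Iterating, with $0\le1-\mu\eta\le1-\mu\alpha$, proves Eq.~\ref{eq:new2}. \qed

\subsection{Proof of Corollary \ref{cor:main}}
\label{app:cor}

By Theorem \ref{th:main}, it suffices to show $\rho^2\le(1+m/n)\sigma^2$ in cases (i) and (ii), and $\rho^2\le9\sigma^2$ in case (iii).

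By A2, $|g_l-G_l|^2=|g_l-h_l|^2+|h_l-G_l|^2\le\sigma^2+|h_l-G_l|^2$, which settles (ii). In case (i), any two indices lie in a common subset, so the means $\E\widehat\nabla f_i(w)$ all agree. Hence the gradients $\nabla\LV(w)$ all equal their average $\nabla\LG(w)$, and $h_l=G_l$.

For (iii), fix $w$ and $\V$ and put $z_i=\nabla f_i(w)$. Any sets $A\subseteq\V$ and $B\subseteq\mathcal{G}$ of sizes $r=\lfloor m/2\rfloor$ and $s=\lceil m/2\rceil$ lie in a common set $U$ of size $m$. If $z_U$ is the mean over $U$, then $\sum_{i\in U}\|z_i-z_U\|^2\le m\sigma^2$ by A2. Comparing $z_i$ and $z_j$ with $z_U$ gives
\[
\frac1{rs}\sum_{i\in A}\sum_{j\in B}\|z_i-z_j\|^2\le2m\sigma^2\Big(\frac1r+\frac1s\Big)=\frac{2m^2}{rs}\sigma^2\le9\sigma^2 .
\]
Average over independent uniform choices of $A$ and $B$, and apply Jensen's inequality in $j$. This gives $\frac1m\sum_{i\in\V}\|z_i-\nabla\LG(w)\|^2\le9\sigma^2$. \qed

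\subsection{Counterexamples to the printed statement}
\label{app:ex}

These examples are not used in the proofs above.

\paragraph{Zero variance.} Let $n\ge2$ and $f_i(w)=w^2/2+z_iw$, where the $z_i$ are distinct reals with sum zero. Start at $w_1=w^*=0$. With $m=1$ and sample gradients, A2 holds under both readings with $\sigma=0$. The right sides of Eqs.~\ref{eq:old1} and \ref{eq:old2} vanish, while the left sides are positive for $K\ge2$. Under the averaged reading the same happens for every $m<n$ with $g_k^l=\nabla\LVk(w_k^l)$.

These losses also refute step (a) of \cite{Cui}. Take $n=3$, $m=2$ and sample gradients. The first update lands at $-\alpha z_i$ and so reveals the index $i$. Given this iterate, $\nabla\mathcal{L}_{\V_1}-\nabla\LG$ has mean $z_i/4$.

\paragraph{Small $L$.} Let every $f_i(w)$ be $Lw^2/2$, so that $\kappa=1$, and use the estimate $Lw\pm\sigma$ with independent fair signs and $\sigma>0$. Case (ii) applies and $\rho=\sigma$. With $a=\alpha L$, an update is $w\mapsto(1-a)w\mp\alpha\sigma$, so
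\[
\delta_k\to\frac{\alpha\sigma^2}{2(2-a)},\qquad \E\|\nabla\LG(w_k)\|^2\to\frac{\alpha L\sigma^2}{2-a}.
\]
Thus Eq.~\ref{eq:old2} fails for large $K$ whenever $4mL(1+m/n)(2-a)<1$. Taking $m=1$, $n$ large and $a$ near $1$ covers every $L<1/4$. At $m=a=1$ the two limits equal the noise terms of Theorem \ref{th:main}.

\paragraph{Sample gradients with $m=2$.} Let $e_1,\dots,e_n\in\mathbb{R}^{n-1}$ be the unit vertices of a regular simplex centered at $0$. Put $\epsilon=10^{-3}$, $v=2\pi\epsilon$, $t_+=\max(t,0)$, and
\[
H(s)=\int_0^s\min(t_+,\epsilon)\,dt,\qquad r(c)=1+\epsilon\cos\frac{\pi c}{v},\qquad \psi(c)=-vc+\tfrac14(c-2vK)_+^2 .
\]
For $w=(u,c)\in\mathbb{R}^{n-1}\times\mathbb{R}$ define
\[
f_i(u,c)=\tfrac12\|u\|^2-H\big(\|u\|-r(c)\big)+\psi(c)-\langle e_i,u\rangle .
\]
A2 holds with $\sigma^2=\|e_1-e_2\|^2/4=n/(2n-2)$. The gradient is locally Lipschitz. Almost everywhere, the Hessian form in a direction $(xu/\|u\|+\xi,\,y)$ with $\xi\perp u$ is
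\[
(1-H'/\|u\|)\|\xi\|^2+x^2-H''\cdot(x-r'y)^2+(H'r''+\psi'')y^2 .
\]
Here $H'/\|u\|$ and $H''$ lie in $[0,1]$, $|r'|\le\frac12$, $|H'r''|\le\frac14$ and $0\le\psi''\le\frac12$. The form thus lies between $-|xy|-y^2/2$ and $\|\xi\|^2+x^2+y^2$, so A1 holds with $L=1$.

Start at $(0,0)$ with $\alpha=1$. Since $r'$ vanishes at multiples of $v$, each of the $2K$ updates adds $v$ to $c$. The first update of an epoch has $r=1+\epsilon\ge\|u\|$ and sends $u$ to $e_i$. The second has $r=1-\epsilon$ and sends $e_i$ to $\epsilon e_i+e_j$, where $j=i$ with probability $1/2$. Hence for $2\le k\le K$,
\[
\E\|\nabla\LG(w_k)\|^2\ge\E\|\epsilon e_i+e_j\|^2=1+\epsilon^2+\epsilon\,\frac{n-2}{n-1}.
\]
Also $\LG$ is coercive, and $H(\|u\|-r)\le\epsilon\|u\|$ gives $\delta_1\le2v^2K+v^2+\epsilon^2/2$. As $n,K\to\infty$, the left side of Eq.~\ref{eq:old1} is at least $1+\epsilon-o(1)$, and the right side is at most $1+8v^2+o(1)$. Since $8v^2=32\pi^2\epsilon^2<\epsilon$, the bound fails for some fixed $n$ and $K$. Both sides are continuous in $\alpha$, so it also fails for $\alpha$ slightly below $1/L$.

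\end{document}
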